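# Chunks, Altruism and the Super-Scalability of Spatial File Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatial peer-to-peer model of Baccelli, Mathieu and Norros, a fluid calculation gives a latency $W_f$ proportional to $\lambda^{-1/2}$, where $\lambda$ is the arrival rate. This super-scalability presumes that peers always have something to exchange. We study the model when the file consists of $K\ge2$ chunks copied at Poisson contacts, and prove three results. First, fix $K$, a torus and a positive density of permanent seeders. If peers leave on completion, the long-run mean latency of every work-conserving policy, rarest first included, stays bounded away from zero as $\lambda\to\infty$. Second, if peers seed for an exponential time whose mean is any fixed fraction of $W_f$, then at high load every work-conserving policy has mean latency $O(W_f)$, uniformly in $K$. On the infinite plane, started from a Poisson population of seeders, this needs no permanent seeder. Third, if seeders also choose a fixed fraction of their uploads at random, the fluid latency formula becomes exact as $\lambda$ and $K$ tend to infinity. The last two results extend to peers that leave on completion but postpone one chunk.

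## I. Introduction

Peer-to-peer (P2P) file sharing scales because each customer is also a server. When the bottleneck is the access link, capacity grows linearly with the population, and latency does not depend on the load. Baccelli, Mathieu and Norros [1] observed that when the bottleneck is the connection between two peers, capacity grows quadratically. Their fluid analysis gives the latency and the peer density

$$W_f=\sqrt{\frac{F}{\lambda\gamma}},\qquad \beta_f=\lambda W_f, \tag{1}$$

where $F$ is the file size, $\lambda$ the arrival rate per unit area, and $\gamma$ the integral of the bit rate function. They call the decrease of latency with load *super-scalability*. If peers seed for a time $T$, their formula becomes

$$W_{f,S}=\sqrt{W_f^2+T^2/4}-T/2. \tag{2}$$

These formulas count bandwidth only, whereas a connection is useless unless the sender holds a chunk that the receiver lacks. The conclusion of [1] asks for a chunk-level theory, and for the role that altruism and permanent seeders would play in it. We show that they decide whether super-scalability holds at all.

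### A. Contributions

**An impossibility theorem.** Consider a torus with a fixed number of chunks, peers that leave on completion, and permanent seeders of density $\sigma>0$. As long as $\sigma/\beta_f$ is small, every work-conserving policy has long-run latency of order $F/(\gamma\sigma)$ at high load (Theorem 1). This is the latency that the permanent seeders would provide alone. Exchanges between peers gain only a bounded factor.

**A little altruism suffices.** Let peers seed for an exponential time of mean $\tau W_f$, where $\tau>0$ is fixed but arbitrarily small. At high load, every work-conserving policy then has latency $O(W_f)$, whatever the number of chunks (Theorem 2). On a torus we require $\sigma>0$. On the plane, an initial Poisson population of seeders keeps the file alive forever with $\sigma=0$. On a torus, a seeding time $o(W_f)$ is not enough for all policies (Proposition 1).

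**The fluid law at the chunk level.** In the same setting, suppose that a fixed fraction of the seeders' uploads are chosen at random. Then latency concentrates at (2) as the load and the number of chunks grow, at arbitrary relative speeds (Theorem 3). All other choices may be adversarial.

**Super-scalability without seeders.** Theorems 2 and 3 also hold when peers leave on completion but pause before fetching one reserved chunk. On the plane, this approaches (1) although no complete copy of the file ever stays in the system (Corollary 2).

### B. Related Work

The closest work is by Baccelli, Mathieu, Norros and Varloot [2]. They add chunks to the model and sketch a proof that the efficiency factor of Qiu and Srikant [4] tends to one. They assume that rarest first prevents a chunk from becoming rare, and that collections are independent and uniform given their sizes. We make neither assumption. The stationary regime of the chunkless model on the whole space is constructed in [3].

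Chunk-level models with Poisson contacts have mostly been studied under access limitations, following Massoulié and Vojnović [5]. The missing piece syndrome was identified in [6]. Hajek and Zhu [7] proved that it makes such a system unstable when the arrival rate exceeds the seed's capacity. Zhu and Hajek [8] showed that seeding long enough to upload one more chunk restores stability. Refusing some transfers also restores it [9], [10], and our pause is a rule of this kind. Kesidis, Konstantopoulos and Sousi [11] use pairwise rates without geometry and derive finite-horizon fluid limits.

In our model any $\sigma>0$ bounds the mean latency, so the issue is its order of magnitude rather than stability. The proof of Theorem 1 borrows from [7], [8] the division into club, young and infected peers, and the observation that an infected peer uploads about as much as it downloads. It then compares entry and exit costs, as is usual in metastability. Theorem 2 combines a logarithmic potential, familiar from epidemic models, with a comparison to oriented percolation [12]. Theorem 3 uses the standard union bound for random expanders.

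## II. Missing Chunk Toy Example

This section is heuristic and is not used in the proofs. Let peers arrive at rate $\Lambda$ in a full mesh with $s$ permanent seeders. Each directed link can carry one chunk per unit time.

If all links are useful, the population $N$ satisfies $N^2\approx K\Lambda$, and latency is of order $\Lambda^{-1/2}$.

There is a second regime, in which nearly all peers form a *club* that lacks one chunk. Newcomers join the club almost at once. One that obtains the rare chunk first is completed by the club before it can pass on more than about $K$ copies. Departures are then driven by the permanent seeders, so $sN\approx\Lambda$ and latency is about $1/s$.

The first regime can be destroyed by about $\sqrt\Lambda$ unlucky events, whereas destroying the second takes about $\Lambda/s$. The second should therefore prevail in the long run.

Now let peers seed for a time $T$. In a club of size $N$, each seeder creates $NT$ more, so the club cannot stay much larger than $1/T$. This matches the first regime when $T$ is of order $\Lambda^{-1/2}$.

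## III. Network Limited P2P Systems with Chunks

### A. Dynamics

The domain $D$ is the plane or a flat square torus. Peers arrive without chunks, according to a Poisson process of space-time intensity $\lambda$. Peer $p$ is born at $x_p$ at time $t_p$ and does not move. The file has $K\ge2$ chunks of size $F/K$.

The bit rate function $f$ is nonincreasing on $(0,\infty)$, and

$$0<\gamma=\int_D f(|x|)\,dx<\infty .$$

This includes the TCP, UDP and SNR functions of [1].

Each ordered pair $(q,p)$ has an independent Poisson clock of rate $Kf(|x_p-x_q|)/F$. When it rings and both peers are present, $q$ contacts $p$. Permanent seeders are spread evenly with density $\sigma\ge0$. By this we mean that a *source* holding the whole file contacts each peer at rate $K\gamma\sigma/F$.

At a contact, a chunk is *admissible* if the sender holds it and the receiver lacks and accepts it. Whenever there is an admissible chunk, one is copied. A *policy* chooses which. It may be randomized and may use the entire past of the system, but not its future.

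The *latency* $W_p$ is the time from the arrival of $p$ until it holds all chunks.

### B. Peer Behaviors

We consider three behaviors.

- *Selfish* peers accept every chunk and leave on completion.
- *Seeding* peers accept every chunk and stay for a time $\xi_p$ after completion.
- *Pausing* peers draw a uniform color $i\in\{1,2\}$ on arrival. They refuse chunk $i$ until they have obtained all other chunks and then waited for a time $\xi_p$. They upload throughout, and leave on completion.

The $\xi_p$ are independent exponential variables of mean $T$. During its time $\xi_p$ a peer is *resting*. With the first two behaviors, our policies are exactly the work-conserving ones.

A policy is *$\rho$-random* if, at each transfer from a resting peer, an independent coin decides with probability $\rho$ that the chunk is drawn uniformly among the admissible ones. Random useful selection is 1-random. Any policy, such as rarest first, can be used when the coin fails.

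### C. Mathematical Assumptions

A selfish system starts from any finite state. In a seeding or pausing system, the initial peers are resting and form a Poisson process of intensity $\lambda T$.

On the plane, our results apply to any adapted process that obeys the rules above. Such a process exists, for instance, when $f$ has finite range and the policy looks only within a bounded distance. Indeed, over a short time interval, the unit squares containing the receiver of a ringing clock form a finitely dependent percolation of small density. Its clusters are finite, so Harris's graphical construction applies.

We tile $D$ with small squares, called *cells*, and take their side as the unit of length. Put $w=f/\gamma$ and $w_{pq}=w(|x_p-x_q|)$. The cells are chosen so that, for some $a>0$, we have $w_{pq}\ge a$ whenever $p$ and $q$ lie in the same cell or in adjacent cells. The load is measured by $n=\beta_f$, the fluid number of peers per cell. It plays the role of $N_f$ in [1].

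We do not assume a stationary regime. For lower bounds on a torus we use

$$\underline W=\liminf_{t\to\infty}\frac1{\lambda|D|t}\,\mathbb E\sum_{0<t_p\le t}W_p .$$

For upper bounds we use the worst cell $Q$ and the worst late arrival period. For a nonnegative quantity $Z_p$, put

$$\overline{\mathbb E}[Z_p]=\limsup_{t\to\infty}\ \sup_Q\ \frac1n\,\mathbb E\sum_{x_p\in Q,\ t<t_p\le t+W_f}Z_p .$$

Thus $\overline{\mathbb E}[1]=1$. We write $\overline{\mathbb P}$ when $Z_p$ is an indicator.

## IV. Mathematical Analysis

### A. Selfish Peers

**Theorem 1.** *Fix a torus, $f$ and $K\ge2$. There is $c>0$ such that, for selfish peers, $n\ge1$, $0<\sigma\le c\beta_f$ and every policy,*

$$c\,\frac F{\gamma\sigma}\le \underline W\le\frac F{\gamma\sigma}.$$

*The upper bound holds for all $\sigma>0$.*

The proof is in Section VI. Since $F/(\gamma\sigma)=W_f\beta_f/\sigma$, we obtain the following.

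**Corollary 1.** *In this setting, let $\lambda\to\infty$, with any choice of policies. For fixed $\sigma>0$, $\underline W$ is bounded away from zero. If $\sigma>0$ depends on $\lambda$, then $\underline W=O(W_f)$ if and only if $\liminf\sigma/\beta_f>0$.*

Theorem 1 concerns the long run. It does not exclude a long initial period of good performance, so it is compatible with the simulations in [2].

### B. Seeding and Pausing Peers

**Theorem 2.** *Fix $f$ and $\tau>0$. Fix either the plane with $\sigma\ge0$, or a torus with $\sigma>0$. Let peers seed or pause, with $T=\tau W_f$. There are $C$ and $n_0$, independent of $K$ and of the policy, such that for $n\ge n_0$ every peer completes almost surely and*

$$\overline{\mathbb E}[W_p^2]\le CW_f^2 .$$

The proof is in Section VII. It shows that resting peers regenerate themselves in their own and in neighboring cells. The order of $T$ cannot be lowered in a statement that covers all policies.

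**Proposition 1.** *Fix a torus, $f$, $K$ and $\sigma>0$. Let peers seed, and let the policy copy the admissible chunk of lowest index. If $n\to\infty$ and $T/W_f\to0$, then $\overline{\mathbb E}[W_p]/W_f\to\infty$.*

The proof is in Section IX.

### C. Fluid as a Limit

**Theorem 3.** *In the setting of Theorem 2, fix $\rho>0$ and let $\min(n,K)\to\infty$. Uniformly over $\rho$-random policies,*

$$\overline{\mathbb E}\,|W_p-W_{f,S}|=o(W_f)\quad\text{for seeding peers},$$

$$\overline{\mathbb E}\,|W_p-\xi_p-W_{f,S}|=o(W_f)\quad\text{for pausing peers},$$

*where $W_{f,S}$ is given by (2).*

The proof is in Section VIII. It shows that almost all the bandwidth offered to a downloading peer is useful. Since $W_{f,S}\le W_f$, the second statement has the following consequence.

**Corollary 2.** *On the plane, let $f$ have finite range, $\sigma=0$ and $\varepsilon>0$. Pausing peers with $T=\varepsilon W_f/2$ and random useful selection satisfy $\overline{\mathbb E}[W_p]\le(1+\varepsilon)W_f$ for all large $n$ and $K$.*

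## V. Conclusion

On a torus with a fixed number of chunks, selfish work-conserving peers obey the square root law only if the density of permanent seeders is at least of order $\beta_f$. At high load, peers can supply this density themselves, by seeding or pausing for a small fraction of $W_f$. With many chunks and a little randomization, the fluid formula then holds with its exact constant.

Two questions remain open. The constant in Theorem 1 depends on the torus, and we do not know whether a work-conserving policy can make selfish peers super-scalable on the plane. Also, Proposition 1 concerns one policy, and the best policy may need much less seeding.

## VI. Appendix: Proof of Theorem 1

A peer completes no later than its $K$th contact from the source. This gives the upper bound.

For the lower bound, take $F/(K\gamma)$ as the unit of time. Pair clocks have rate $w_{pq}$ and source clocks have rate $\sigma$. Each of the $J$ cells receives arrivals at rate $\Lambda=n^2/K$.

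The constants $C,\alpha,\varepsilon,\delta$ below depend only on $J,K,a$. A small $h>0$ is chosen after them, and we set $H=\lfloor h\Lambda/\sigma\rfloor$. By taking $c$ small in the hypothesis $\sigma\le cn$, we may assume that $H$ is as large as we wish given $h$, and that

$$h\Lambda/2\le\sigma H\le h\Lambda,\qquad \Lambda\le hH^2. \tag{3}$$

A state is *low* if it has at most $h^2H$ peers. It is *pure* if every cell has exactly $3H$ peers and all peers hold the same $K-1$ chunks. Put $m=3JH$. Both lemmas below hold conditionally on the past at a stopping time.

### A. Entering the Club Regime

**Lemma 1.** *From a low state, a pure state is reached before the $(m+1)$th subsequent arrival with probability at least $e^{-C\sqrt hH}$.*

*Proof.* We prescribe a sequence of events. If the ratio of the rate of unwanted events to that of wanted ones is at most $x$, the next event is wanted with probability at least $1/(1+x)\ge e^{-\sqrt x}$. Call $\sqrt x$ the cost of the step.

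First, the system empties before any arrival. When the peers lack $i$ chunks in total, transfers occur at rate at least $\sigma i/K$. By (3), the total cost is at most

$$\sum_{i\le Kh^2H}\sqrt{\frac{JK\Lambda}{\sigma i}}\le C\sqrt hH .$$

Second, $m$ peers arrive before any source contact. Each step costs at most $\sqrt{3h}$. They split evenly among the cells with probability at least $(m+1)^{-J}$, because the even split is the most likely one.

Third, the following happens $K-1$ times, with no arrival. The source gives a new chunk to one peer, and this chunk reaches all peers before the next source contact. The source step costs at most $h^{-1/2}$.

When $i$ peers hold the new chunk, it spreads at rate at least $aH\min(i,m-i)/J$. If holders are at most half of every cell, or at least half of every cell, this follows from contacts within cells. Otherwise there are two adjacent cells, one with at least $3H/2$ holders and the other with at least $3H/2$ non-holders. These give rate at least $9aH^2/4$, which suffices.

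Unwanted events have rate $J\Lambda+\sigma m\le2JhH^2$. The cost of spreading is therefore at most

$$\sum_{0<i<m}\sqrt{\frac{2J^2hH}{a\min(i,m-i)}}\le C\sqrt hH .$$

The final state is pure. For large $H$, the other factors are absorbed in $e^{-C\sqrt hH}$. ∎

### B. Staying in the Club Regime

**Lemma 2.** *There is $\delta>0$ such that, for small $h$ and large $H$, the following holds. From a pure state, with probability at least $1/2$, no low state is visited for a time $\Theta=e^{\delta H}/\Lambda$.*

*Proof.* Count time from the pure state. Call the missing chunk *rare* and the others *common*. A peer is *young* if it lacks a common chunk. Every holder of the rare chunk is young, since complete peers leave.

Choose $\alpha>0$ and then $\varepsilon>0$ so that

$$J(e^{\alpha K}-1)\le\tfrac1{100},\qquad \pi\sqrt\varepsilon\,e^{6K}\le\tfrac1{100},\qquad 6\sqrt\varepsilon\,e^K\le\tfrac{\alpha a}8 .$$

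Define $r>0$ by $r^{-2}=\sqrt\varepsilon H$.

Initially no peer is *tainted*. A peer becomes tainted, permanently, when it receives the rare chunk. In addition, if a newcomer lands within distance $r$ of a young peer, then the newcomer and all young peers within distance $r$ of it become tainted. The second rule handles the possible singularity of $w$.

An untainted young peer is thus at distance more than $r$ from every other young peer. By disc packing, an arrival taints at most 10 new peers. Moreover, for a holder $q$ of the rare chunk,

$$\sum_{p\text{ young, untainted}}w_{pq}\le\frac{16}{\pi r^2}\le6\sqrt\varepsilon H. \tag{4}$$

To see this, take for each $p$ the disc of radius $r/4$ whose center is at distance $r/4$ from $x_p$ on a shortest path to $x_q$. These discs are disjoint. On the disc of $p$ we have $w(|x-x_q|)\ge w_{pq}$, and $w$ has integral one.

We use the following quantities:

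- $Z_j$ is the number of untainted peers in cell $j$;
- $Y$ is the number of young peers;
- $U$ is the total number of common chunks lacked by all peers, so $Y\le U\le KY$;
- $I$ is the part of $U$ due to tainted peers.

*Club members* are the untainted peers that are not young. Let $\zeta$ be the first time at which $U>\varepsilon H$ or some $Z_j<2H$. Before $\zeta$, each cell has at least $H$ club members. Set

$$G_j=\exp\left(\tfrac14(3H-Z_j)^++\tfrac12I+\alpha U\right).$$

We bound the drift of $G_j$, divided by $G_j$, before $\zeta$.

*Arrivals.* Those that cause tainting have rate at most $\Lambda\pi r^2Y\le\pi\sqrt\varepsilon\Lambda$, and multiply $G_j$ by at most $e^{6K}$. The others multiply it by at most $e^{\alpha K}$. If they fall in cell $j$ while $Z_j<3H$, they multiply it by at most $e^{\alpha K-1/4}<4/5$. The contribution is at most $\Lambda/50-(\Lambda/6)\mathbf 1_{Z_j<3H}$.

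*Source contacts with club members.* These change $G_j$ only in cell $j$ and when $Z_j\le3H$. They contribute at most $3\sigma H(e^{1/4}-1)\le h\Lambda$.

*Contacts between a club member $p$ and a young peer $q$.* If $q$ holds the rare chunk, the two directions together contribute at most $w_{pq}(e^{1/4}+e^{-1/2}-2)\le-w_{pq}/10$. Otherwise they contribute at most $w_{pq}(e^{-\alpha}-1)$. Both bounds are at most $-\alpha w_{pq}/2$, so the sum over pairs is at most $-\alpha aHY/2$.

*Transfers of the rare chunk to untainted young peers.* By (3) and (4), their rate is at most $(h^2+6\sqrt\varepsilon)HY$. Each multiplies $G_j$ by at most $e^K$. For small $h$ they contribute at most $\alpha aHY/4$.

No other event increases $G_j$. For $h\le1/50$, its drift is therefore at most

$$\left(\Lambda\mathbf 1_{Z_j\ge3H}-\alpha aHY/4\right)G_j .$$

This is positive only if $Z_j\ge3H$ and $Y\le4hH/(\alpha a)$. In that case $G_j\le e^{KY}\le e^{ChH}$. So the drift never exceeds $\Lambda e^{ChH}$.

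Put $\delta=\alpha\varepsilon/2$. Each $G_j$ starts at 1, and at time $\zeta$ some $G_j$ is at least $e^{2\delta H}$. Optional stopping gives

$$\mathbb P(\zeta\le\Theta)\le J\left(1+e^{(\delta+Ch)H}\right)e^{-2\delta H}\le\tfrac12$$

for small $h$ and large $H$. No state before $\zeta$ is low. ∎

### C. End of the Proof

Start a *trial* whenever the state is low and no trial is running. End it at the $(m+1)$th subsequent arrival. Trials cover all low times, and each has conditional mean length at most $4H/\Lambda$.

By the two lemmas, with conditional probability at least $P=\frac12e^{-C\sqrt hH}$, the next trial starts at least $\Theta$ after the current one. The mean number of trials started by time $t$ is therefore at most $(1+t/\Theta)/P$. So the long-run expected fraction of low time is at most

$$\frac{4H}{\Lambda P\Theta}=8He^{(C\sqrt h-\delta)H}\le\tfrac12,$$

once $C\sqrt h\le\delta/2$ and $H$ is large.

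The time-averaged mean population thus has lower limit at least $h^2H/2$. The integral of the population over $[0,t]$ is at most $\sum_{t_p\le t}W_p$, and the initial peers contribute a finite mean to this sum. Hence

$$\underline W\ge \frac{h^2H}{2J\Lambda}\ge\frac{h^3}{4J\sigma}$$

in units of $F/(K\gamma)$. ∎

## VII. Appendix: Proof of Theorem 2

From now on the unit of time is $W_f$. Arrivals have intensity $n$, pair clocks have rate $Kw_{pq}/n$, and source clocks have rate $K\sigma/n$. Rests have mean $\tau$. Constants do not depend on $n$, $K$ or the policy.

To treat both behaviors together, give seeding peers uniform colors too. The *target* of a peer is the whole file if it seeds, and the file without its reserved chunk if it pauses. Targets have size $K'\in\{K-1,K\}$. A peer is *active* until it holds its target, and then rests.

An active peer receives a chunk at every contact from an active or resting peer of its color that has more chunks.

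### A. Regeneration

Choose $\ell$ so large that, with $g=2\ell/\tau+1$ and $\kappa=\tau e^{-2g}/64$,

$$a\ell(\ell-2\tau)/64>\log(2+\ell/\kappa)+g+1. \tag{5}$$

This is possible because the right side grows linearly in $\ell$. Put $b=\kappa n$, assume $b\ge1$, and let $\phi(k)=b\log(1+k/b)$. Then

$$\frac b{b+k+1}\le\phi(k+1)-\phi(k)\le\frac b{b+k}. \tag{6}$$

Cut time into *windows* of length $\ell$. A *block* is a cell during a window. Fix a block and a color, and count time from the start of the window.

Let $S$ be the number of resting peers of that color in the cell. *Newcomers* are the peers of that color born in the block. Let $L$ count the active newcomers, and let $M_k$ count the active or resting newcomers with at least $k$ chunks. Put

$$\Psi=\sum_{k=1}^{K'}\phi(M_k).$$

Consider the following five increasing processes. All have jumps of size at most one, and a hat denotes the compensator.

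| Process | Definition | Compensator |
|---|---|---|
| $Y_1$ | number of newcomers | $nt/2$ |
| $Y_2$ | number of downward jumps of $S$ | $\int_0^tS/\tau$ |
| $Y_3$ | total decrease of $\phi(S)$ | at most $bt/\tau$ |
| $Y_4$ | total decrease of $\phi(M_{K'})$ | at most $bt/\tau$ |
| $Y_5$ | total increase of $\Psi$ | bounded below in Lemma 3 |

The block is *typical* if, for both colors, all $i$ and all times in the window,

$$\hat Y_i/2-b\le Y_i\le2\hat Y_i+b .$$

On $[0,1]$ we have $e^x-1\le2x$ and $1-e^{-x}\ge x/2$. Hence $e^{Y_i-2\hat Y_i}$ and $e^{\hat Y_i/2-Y_i}$ are supermartingales. Stop each of them when it reaches $e^b$. Those of distinct blocks never jump together, so a product with one factor per block is again a supermartingale. There are 20 choices of factor per block. Thus, for any $k$ distinct blocks and conditionally on the past before them,

$$\mathbb P(\text{all are atypical})\le(20e^{-b})^k. \tag{7}$$

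A cell is *good* for a color when $S\ge3e^gb$. It is *covered* for a color when it or an adjacent cell contains at least $2b$ resting peers of that color. If no color is named, both are meant.

**Lemma 3.** *In a typical block, the following hold for each color.*

1. *If the cell is good at the start, then $S\ge2b$ throughout.*
2. *If $S\ge\tau n/16$ at some time, then the cell is good at the end.*
3. *If the cell is covered throughout, then it is good at the end.*

*Proof.* We have $Y_3,Y_4\le bg$. So $b+S(t')\ge e^{-g}(b+S(t))$ for $t\le t'$. This gives claim 1. It also gives claim 2, since $\tau n/16=4e^{2g}b$.

For claim 3, it remains to rule out that $S<\tau n/16$ throughout. In that case

$$L\ge Y_1-Y_2-S\ge nt/8-2b-\tau n/16\ge n(t-\tau)/8, \tag{8}$$

so $\int_0^\ell L\ge n\ell(\ell-2\tau)/16$.

An active newcomer with $k-1$ chunks receives a chunk at rate at least

$$\frac{Ka}n\max(M_k,2b)\ge\frac{Ka}{2n}(M_k+b+1).$$

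Such a transfer raises $M_k$ by one. By (6), $\hat Y_5(\ell)\ge\frac{Kab}{2n}\int_0^\ell L$.

The sum $\Psi$ decreases only when a newcomer ends its rest, which lowers each $M_k$ by one. Since $M_k\ge M_{K'}$ and $\phi$ is concave, the total decrease of $\Psi$ is at most $KY_4$. Also $Y_1(\ell)\le n\ell+b$. Therefore

$$\frac{Kab}{4n}\int_0^\ell L-b\le Y_5(\ell)\le K\phi(n\ell+b)+Kbg .$$

Dividing by $Kb$ contradicts (5). ∎

### B. Coverage

Put $t_0=0$ on the plane and $t_0=n\ell$ on the torus. Let $q_m$ be the supremum, over cells and runs of $m$ consecutive windows after $t_0$, of the probability that the cell is covered throughout none of these windows.

**Lemma 4.** *As $n\to\infty$, $\sum_{m\ge1}m^4\sqrt{q_m}\to0$, uniformly in $K$ and the policy.*

*Proof on the plane.* Index the cells of one row by $i$ and the windows by $j$. Consider the square lattice of sites $(i,j)$ with $i+j$ even. The predecessors of $(i,j)$ are $(i\pm1,j-1)$.

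A site with $j\ge0$ is *open* if its block is typical and, when $j=0$, its cell is initially good. Initial counts per color are independent Poisson variables of mean $\tau n/2$, and $3e^gb\le\tau n/16$. With (7), any $k$ such sites are all closed with probability at most $\eta^k$, where $\eta\to0$ as $n\to\infty$.

By Lemma 3, if an open oriented path leads from level 0 to $(i,j)$, then cell $i$ and its neighbors are covered throughout window $j$.

Suppose that cell $i$ fails in $m$ consecutive windows. Let $\Gamma$ be the connected set of $m$ sites in these windows and in columns $i,i+1$. No open path from level 0 reaches $\Gamma$. Let $\mathcal C$ be the smallest set containing $\Gamma$ and the predecessors of each of its open sites. It has no open site at level 0, so it is finite and connected.

The outer contour of $\mathcal C$ is a dual circuit of some length $k\ge m$. Half of its edges separate a site of $\mathcal C$ from a predecessor outside $\mathcal C$, and such a site is closed. The circuit thus determines at least $k/4$ closed sites. At most $k3^k$ circuits of length $k$ surround a given site. For large $n$,

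$$q_m\le\sum_{k\ge m}k3^k\eta^{k/4}\le(12\eta^{1/4})^m ,$$

which proves the claim.

*Proof on the torus.* Fix a cell and condition on any past at the start of a window. Consider the next $m_0=\lceil\log n\rceil$ windows, of total length $u=m_0\ell$. For each color, define $L,M_k,\Psi$ over this whole period, now with $\phi(k)=\log(1+k)$.

Counting source contacts, an active newcomer with $k-1$ chunks advances at rate at least $K(aM_k+\sigma)/n$. The computation of Lemma 3, taken in expectation, gives

$$\frac{\min(a,\sigma)}{2n}\,\mathbb E\int_0^uL\le\log(1+nu)+u/\tau=O(\log n).$$

Suppose that all these blocks are typical and that $S<\tau n/16$ throughout. Then, as in (8),

$$L\ge nt/8-2b(1+t/\ell)-\tau n/16\ge nt/16-\tau n/8,$$

so $\int_0^uL$ is at least of order $n\log^2n$. By Markov's inequality this has probability $O(1/\log n)$.

By (7) and Lemma 3, for large $n$ the following has conditional probability at least $1/2$: the cell is good after these $m_0$ windows, and covered throughout the next one. Hence $q_m\le2^{-\lfloor m/(m_0+1)\rfloor}$.

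A good cell stays covered, and is good at the end of each window, as long as its blocks are typical. Looking back $\lfloor n\rfloor$ windows therefore gives

$$q_m\le q_1\le2^{-\lfloor n/(m_0+1)\rfloor}+20(n+1)e^{-b}.$$

Together the two bounds yield $\sum_m m^4\sqrt{q_m}\le Cq_1^{1/4}\log^5n\to0$. ∎

### C. End of the Proof

In a covered cell, every peer that is not resting receives chunks at rate at least $2a\kappa K$. An active peer gets them from resting peers of its own color. A peer that has ended its pause gets its reserved chunk from the other color.

Given the past, the covered time that a peer has still to spend in the system is thus a sum of two terms. One is dominated by an exponential variable of mean $\tau$. The other is dominated by a Gamma variable of shape $K$ and rate $2a\kappa K$. Both have exponential tails, uniformly in $K$.

Let $t\ge t_0$, and let $\mathcal P$ be a set of peers of one cell, born and determined by time $t$. The interval $[t,t+(m^2+1)\ell]$ contains $m$ disjoint runs of $m$ windows. Except with probability $mq_m$, the cell is covered for a time at least $m\ell$ in this interval. By Cauchy–Schwarz,

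$$\mathbb E\,\#\{p\in\mathcal P\text{ present at }t+(m^2+1)\ell\}\le\sqrt{\mathbb E|\mathcal P|^2}\,\left(\sqrt{mq_m}+Ce^{-m/C}\right). \tag{9}$$

So every peer leaves almost surely. Let $V_p\ge W_p$ be its total time in the system. Apply (9) to the peers born in the cell during $(t-1,t]$, for which $\mathbb E|\mathcal P|^2\le2n^2$. Lemma 4 then gives

$$\frac1n\,\mathbb E\sum_{p\in\mathcal P}V_p^2\le C+C\sum_m m^3\left(\sqrt{mq_m}+e^{-m/C}\right)\le C' \tag{10}$$

for all $t\ge\max(t_0,1)$. ∎

## VIII. Appendix: Proof of Theorem 3

Take any sequence of systems with $\rho$-random policies and $n,K\to\infty$. Write $Z_p\lesssim z$ if $\overline{\mathbb P}(Z_p>z+\varepsilon)\to0$ for every $\varepsilon>0$. Define $\gtrsim$ likewise, and write $\approx$ when both hold. A set of peers is *negligible* if its $\overline{\mathbb P}$-probability tends to zero.

An event of probability $\varepsilon$ attached to a cell and a unit time interval affects a proportion at most $\sqrt{2\varepsilon}$ of the peers born there, by Cauchy–Schwarz. Lemma 4 and (10) thus show that, outside a negligible set, peers are covered during their whole stay.

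Let $X_p$ be the length of the active phase. A covered peer obtains its reserved chunk at rate at least $2a\kappa K\to\infty$, so

$$V_p-X_p-\xi_p\approx0. \tag{11}$$

By (10) and (11), it suffices to prove that $X_p\approx d$, where $d$ is the positive root of $d(d+\tau)=1$.

### A. Three Estimates on Bandwidth

For $A\ge1$ and a set $\mathcal B$ of peers, put

$$\nu_p(\mathcal B)=\frac1n\sum_{q\in\mathcal B,\ q\ne p,\ |t_q-t_p|\le A}w_{pq}.$$

**(a) Law of large numbers.** For bounded measurable $\psi$, Mecke's formula [13] and the weak law for Poisson sums give

$$\frac1n\sum_{q\ne p,\ |t_q-t_p|\le A}w_{pq}\,\psi(t_q-t_p,\xi_q)\approx\int_{-A}^A\mathbb E\,\psi(s,\xi)\,ds .$$

**(b) Sparse sets.** Call a family $(\mathcal B_p)$ *sparse* if, for every $B$,

$$\tfrac1n\#\{q\in\mathcal B_p:\ |x_q-x_p|\le B,\ |t_q-t_p|\le B\}\approx0 .$$

Then $\nu_p(\mathcal B_p)\approx0$. Indeed, for $B\ge A$, sparseness controls the terms with $w_{pq}\le B$ and $|x_p-x_q|\le B$. By Mecke's formula, the remaining terms have mean at most $2A\int w\,\mathbf 1\{w>B\text{ or }|x|>B\}$, which vanishes as $B\to\infty$.

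A negligible set is sparse, by Markov's inequality over finitely many cells and unit intervals.

**(c) Old peers.** Let $O_p=\frac1n\sum w_{pq}$, summed over the peers present at $t_p$ with age above $A$. Then $\overline{\mathbb E}[O_p]\le C/A$.

To prove this, note that by (10) the mean number of such peers in a cell at time $t$ is at most $Cn/A+o(1)$ as $t\to\infty$, uniformly over cells. The $o(1)$ accounts, through (9), for the initial peers and those born before $t_0+1$. Poisson arrivals are independent of the past, and for every cell $Q$,

$$\sum_{Q'}\sup_{y\in Q'}\int_Qw(|x-y|)\,dx\le\sum_{Q'}\int_{Q-Q'}w\le4 .$$

The claim follows from the compensation formula.

### B. Almost All Bandwidth Is Useful

Let $\mu_p(t)=\frac1n\sum w_{pq}$, summed over the peers $q\ne p$ present at time $t$. This is defined even after $p$ has left.

**Lemma 5.** $\int_{t_p}^{t_p+X_p}\mu_p(t)\,dt\approx1$.

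*Proof.* Let $\mu'_p$ be the part of $\mu_p$ due to peers that hold a chunk admissible for $p$. While active, $p$ receives $K'$ chunks, with intensity $K(\mu'_p+\sigma/n)$. The associated martingale has variance $K'$, so $\int\mu_p'\approx1$ over the active phase. We must show that $\int(\mu_p-\mu'_p)\approx0$.

Fix $\theta\in(0,1/2)$. Let $\mathcal M_p$ be the set of the last $\lceil\theta K\rceil$ chunks that $p$ receives while active. Let $E_p$ be the time from the first of these to the last. Coverage gives $E_p\lesssim\theta/(a\kappa)$.

Let $\mathcal B_p$ be the set of peers that have received no chunk of $\mathcal M_p$ by age $\theta$. We claim that this family is sparse.

Give each peer an infinite list of independent uniform chunks of its target, hidden from the policy. Whenever the coin prescribes a uniform choice in a transfer from a resting peer of its own color, the receiver reads its list, from where it last stopped, until it finds a chunk that it lacks. This does not change the law of the process, and the receiver holds every entry that it has read.

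For a covered active peer, these transfers have rate at least $2\rho a\kappa K$. Put $k=\lfloor\rho a\kappa\theta K\rfloor$. Outside a negligible set, by age $\theta$ a peer has had $k$ such transfers or has completed its target. In both cases it has received the first $k$ entries of its list.

Fix $B$ and $\varepsilon>0$. With probability tending to one, at most $C_Bn$ peers are born within distance $B$, in space and in time, of a given cell and unit interval. Condition on these peers and their colors. For large $K$, each list entry falls in a given set of at least $\theta K$ chunks with probability at least $\theta/2$.

Consider the event that some such set of chunks is avoided by the first $k$ entries of at least $\varepsilon n$ of these peers. A union bound over sets of peers and sets of chunks bounds its probability by

$$2^{C_Bn+K}\exp(-\varepsilon nk\theta/2).$$

This tends to zero, since $k$ is proportional to $K$. The bound covers all sets of chunks at once, so it applies to $\mathcal M_p$ whatever the policy. This proves the claim.

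Now suppose $X_p\le A$. A present peer $q$ with $|t_q-t_p|\le A$ can be useless to the active peer $p$ in only three cases: $q$ is younger than $\theta$, or $p$ is in its final period $E_p$, or $q\in\mathcal B_p$. Thus

$$\int_{t_p}^{t_p+X_p}(\mu_p-\mu'_p)\le(\theta+E_p)\,\nu_p(\text{all peers})+A\,\nu_p(\mathcal B_p)+X_pO_p .$$

By (a), the first term is $\lesssim2A\theta(1+1/(a\kappa))$. By (b), the second is $\approx0$. By (10) and (c), splitting on $X_p\le\sqrt A$,

$$\overline{\mathbb P}(X_p>A\text{ or }X_pO_p>\varepsilon)\le C/A+C/(\varepsilon\sqrt A).$$

Let $\theta\to0$ and then $A\to\infty$. ∎

### C. End of the Proof

For fixed $x>0$ and $y\ge0$,

$$\int_{\mathbb R}\mathbb E\,\big|[0,x]\cap[s,s+y+\xi]\big|\,ds=x(y+\tau). \tag{12}$$

Suppose $X_p\gtrsim y$. Take $y'\in[0,y)$, or $y'=0$ if $y=0$. Outside a negligible set, each peer $q$ is present throughout $[t_q,t_q+y'+\xi_q]$. Apply (a), (b) and (12), then let $A\to\infty$ and $y'\to y$. This gives

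$$\int_{t_p}^{t_p+x}\mu_p\gtrsim x(y+\tau).$$

Lemma 5 now implies $X_p\lesssim1/(y+\tau)$.

Suppose instead $X_p\lesssim y$, and take $y'>y$. By (11), outside a negligible set, $q$ is present only within $[t_q,t_q+y'+\xi_q]$. The same argument, with (c) for the old peers, gives

$$\int_{t_p}^{t_p+x}\mu_p\lesssim x(y+\tau).$$

Lemma 5 now implies $X_p\gtrsim1/(y+\tau)$.

Set $y_0=0$ and $y_{j+1}=1/(y_j+\tau)$. Starting from $X_p\ge0$, we obtain $y_{2j}\lesssim X_p\lesssim y_{2j+1}$ for every $j$. Since $\tau>0$, this continued fraction converges to $d$. Hence $X_p\approx d$. The sequence of systems was arbitrary, so the convergence is uniform over policies. ∎

## IX. Appendix: Proof of Proposition 1

Suppose that $\overline{\mathbb E}[W_p]\le B$ along a sequence with $n\to\infty$ and $\tau\to0$. Fix $x>2B$.

Let $N$ and $S$ be the total numbers of peers and of seeders on the torus. Summing sojourn times shows that their time-averaged means are $O(n)$ and $O(\tau n)$. So in each system there are arbitrarily large $t$ for which

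$$\mathbb E\int_t^{t+1+x}N=O(n),\qquad\mathbb E\int_t^{t+1+x}S=O(\tau n),$$

with constants that do not depend on the system.

Under this policy all collections are initial segments of the file, so only seeders and the source hold chunk $K$. For a peer $p$ born in $(t,t+1]$ and any $A>0$, the intensity of contacts from them, integrated up to age $x$, is at most

$$\frac Kn\left(\sigma x+A\int_t^{t+1+x}S+x\sum_qw_{pq}\mathbf 1_{w_{pq}>A}\right).$$

The sum is over the peers $q\ne p$ present at $t_p$ or born in the next $x$ time units.

For fixed $A$, the first two terms tend to zero in probability. By the compensation and Mecke formulas, the third has mean $O(\int w\mathbf 1_{w>A})$, which is small for large $A$. So the proportion of these peers that complete by age $x$ tends to zero. Their mean latency eventually exceeds $x/2>B$, a contradiction. ∎

## References

[1] F. Baccelli, F. Mathieu and I. Norros, "Spatial interactions of peers and performance of file sharing systems," arXiv:1108.4129, 2011.

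[2] F. Baccelli, F. Mathieu, I. Norros and R. Varloot, "Can P2P networks be super-scalable?" *Proc. IEEE INFOCOM*, 2013; arXiv:1304.6489.

[3] F. Baccelli, F. Mathieu and I. Norros, "On spatial point processes with uniform births and deaths by random connection," arXiv:1408.6888, 2014.

[4] D. Qiu and R. Srikant, "Modeling and performance analysis of BitTorrent-like peer-to-peer networks," *Proc. ACM SIGCOMM*, 2004.

[5] L. Massoulié and M. Vojnović, "Coupon replication systems," *IEEE/ACM Trans. Networking*, vol. 16, 2008.

[6] F. Mathieu and J. Reynier, "Missing piece issue and upload strategies in flashcrowds and P2P-assisted filesharing," *Proc. AICT-ICIW*, 2006.

[7] B. Hajek and J. Zhu, "The missing piece syndrome in peer-to-peer communication," *Stochastic Systems*, vol. 1, 2011; arXiv:1002.3493.

[8] J. Zhu and B. Hajek, "Stability of a peer-to-peer communication system," *IEEE Trans. Inform. Theory*, vol. 58, 2012; arXiv:1110.2753.

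[9] B. Oğuz, V. Anantharam and I. Norros, "Stable, scalable, decentralized P2P file sharing with non-altruistic peers," arXiv:1107.3166, 2011.

[10] O. Bilgen and A. B. Wagner, "A new stable peer-to-peer protocol with non-persistent peers," arXiv:1708.09087, 2017.

[11] G. Kesidis, T. Konstantopoulos and P. Sousi, "A stochastic epidemiological model and a deterministic limit for BitTorrent-like peer-to-peer file-sharing networks," arXiv:0811.1003, 2008.

[12] R. Durrett, "Oriented percolation in two dimensions," *Ann. Probab.*, vol. 12, 1984.

[13] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
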